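# A Short Proof of a Separation Theorem for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli, Letchford and Miller showed that the *replicated circulant* inequalities for the Simple Plant Location Problem belong to a family of valid inequalities that can be separated in strongly polynomial time. We give a shorter proof. We define a suitable family by three kinds of linear constraints, verify its validity in one computation, and exhibit a 0–1 certificate of membership for each replicated circulant inequality. The only external result used is Tardos's algorithm for linear programs with small constraint coefficients, which the original proof also uses.

**Keywords:** facility location; polyhedral combinatorics; separation

## 1 Introduction

In the *Simple Plant Location Problem* (SPLP), some facilities from a set $I$ must be opened, and every client in a set $J$ must be served by an open facility, so that the total opening and service cost is as small as possible. Write $m=|I|$ and $n=|J|$. In the standard model, due to Balinski [2], $y_i$ indicates that facility $i$ is open and $x_{ij}$ indicates that it serves client $j$. The constraints are

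$$\sum_{i\in I}x_{ij}=1\qquad (j\in J), \tag{1}$$

$$x_{ij}\le y_i\qquad (i\in I,\ j\in J), \tag{2}$$

$$(x,y)\in\{0,1\}^{mn+m}. \tag{3}$$

The convex hull of their solutions is denoted by $P(m,n)$.

The *separation problem* for a family of inequalities is to find a member violated by a given rational point $(x^*,y^*)$, or to determine that there is none. The most far-reaching separation result of Galli, Letchford and Miller [10] is their Theorem 6. It states that this problem is solvable in strongly polynomial time for some family of valid inequalities containing every replicated circulant inequality. The statement places no bound on the number of clients or facilities involved, and none of them has to be specified in advance.

The purpose of this note is to prove that theorem more simply. Like the authors of [10], we condition on the facility that serves one chosen client. Our main observation is that, after this conditioning, the chosen client can itself be included in a set of clients no two of which share a facility of the inequality. This set gives the required right-hand side exactly, with no case analysis and no auxiliary inequalities.

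Section 2 recalls the earlier work. Section 3 contains the whole proof. Section 4, which is not needed for the theorem, extends the argument to circular arcs of unequal length. Section 5 compares the two proofs.

We write $x(E)=\sum_{(i,j)\in E}x_{ij}$ for $E\subseteq I\times J$, and $y(S)=\sum_{i\in S}y_i$ for $S\subseteq I$. A separation algorithm is *strongly polynomial* if it performs a number of arithmetic operations and comparisons that is polynomial in $m$ and $n$, on numbers whose encoding length is polynomial in that of the input.

## 2 Literature Review

We mention only work that bears on the theorem. Further inequalities for $P(m,n)$ are discussed in [11].

### 2.1 Valid inequalities

The circulant inequalities go back to Cornuéjols *et al.* [7], and the replication of facilities to Cho *et al.* [6]. Together they give the following family.

Take integers $1<q<p$, a set $T=\{t_1,\dots,t_p\}$ of $p$ clients, and pairwise disjoint sets $S_1,\dots,S_p\subseteq I$ with union $S$. Reading indices modulo $p$, define the *windows*

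$$W_h=\{t_h,t_{h+1},\dots,t_{h+q-1}\}\qquad(h=1,\dots,p).$$

For $i\in S_h$, we call $W_h$ *the window of $i$*. Let $E=\bigcup_{h=1}^p (S_h\times W_h)$ and $\tau=\lceil p/q\rceil$. The associated *replicated circulant* inequality is

$$x(E)\ \le\ y(S)+p-\tau. \tag{4}$$

This is inequality (15) of [10]. It is customary to require that $q$ does not divide $p$, but we will not need this. The *circulant* inequalities are those with $|S_h|=1$ for all $h$. The *odd cycle* inequalities are the circulant inequalities with $q=2$ and $p$ odd.

### 2.2 Separation

Caprara and Fischetti [4] treated the odd cycle inequalities by shortest-path methods. More recently, Galli and Letchford [9] gave an exact polynomial-time algorithm for an exponentially large family of facet-defining inequalities. Letchford [12] showed, for several other combinatorial problems, that one can separate over superfamilies of known facets by means of Balas's disjunctive programming [1].

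The proof of Theorem 6 in [10], which is the only earlier proof known to us, follows the approach of [12]. It fixes a client $t$ and uses the disjunction $\bigvee_{\ell\in I}(x_{\ell t}=1)$. For some terms of the disjunction, (4) is obtained by deriving a *strengthened* circulant inequality and appealing to a dominance result from [11]. For the remaining terms, it is obtained by a separate weighted aggregation. A theorem of Balas then turns separation into a linear program (LP), which is solved by the algorithm of Tardos [13].

We take from [10] both the conditioning on one client and the use of Tardos's algorithm. Regularly spaced clients also appear in the proof of Proposition 7 of that paper. The numbers $u$ and $w$ below play the role of the usual dual variables of the SPLP [3, 8]. Our LP can be viewed as a reduced cut-generating LP in the sense of [1], although we use no theorem about such LPs.

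## 3 Separation via Certificates

We will need one known result.

**Theorem 1 (Tardos [13])** *There is an algorithm that finds an optimal solution of any rational LP $\max\{c^Tz: Az\le d\}$ that has one, using a number of arithmetic operations and comparisons that is polynomial in the encoding length of $A$ alone. The numbers that arise have encoding length polynomial in that of $(A,c,d)$.*

### 3.1 The family

Fix a client $t$ and a facility $\ell$. Call a pair $(i,j)\in I\times J$ *allowed* if $j\ne t$ or $i=\ell$. These are the assignments that remain possible when $\ell$ serves $t$.

Consider an inequality

$$\sum_{i\in I}\sum_{j\in J}a_{ij}x_{ij}\ \le\ \sum_{i\in I}b_iy_i+\gamma, \tag{5}$$

in which all $a_{ij}$ and $b_i$ lie in $[0,1]$, and $\gamma\ge0$. A *$(t,\ell)$-certificate* for (5) consists of non-negative numbers $u_j$ and $w_{ij}$, for $i\in I$ and $j\in J$, such that

$$a_{ij}\le u_j+w_{ij}\qquad\text{for all allowed }(i,j), \tag{6}$$

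$$\sum_{j\in J}w_{ij}\le b_i\qquad\text{for all } i\in I, \tag{7}$$

$$\sum_{j\in J}u_j\le\gamma. \tag{8}$$

Let $\mathcal F_t$ be the set of inequalities (5) that have a $(t,\ell)$-certificate for every $\ell\in I$, and let $\mathcal F=\bigcup_{t\in J}\mathcal F_t$.

**Lemma 1** *Every member of $\mathcal F$ is valid for $P(m,n)$.*

**Proof.** Let (5) belong to $\mathcal F_t$, and let $(x,y)$ satisfy (1)–(3). Let $\ell$ be the facility that serves $t$, and take a $(t,\ell)$-certificate. Every pair with $x_{ij}=1$ is allowed, so

$$\sum_{i,j}a_{ij}x_{ij}\ \le\ \sum_{i,j}(u_j+w_{ij})x_{ij}\ \le\ \sum_j u_j+\sum_i y_i\sum_j w_{ij}\ \le\ \gamma+\sum_i b_iy_i .$$

The first step uses (6), the second uses (1) and (2), and the third uses (7) and (8). □

### 3.2 Certificates for replicated circulant inequalities

**Lemma 2** *The replicated circulant inequality (4) belongs to $\mathcal F_t$ for every $t\in T$.*

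**Proof.** Inequality (4) has the form (5), where $a$ and $b$ are the incidence vectors of $E$ and $S$, and $\gamma=p-\tau$. Fix $t\in T$ and $\ell\in I$, and let $E'$ be the set of allowed pairs in $E$.

*Step 1: there is a set $D\subseteq T$ of $\tau$ clients such that no facility is joined by $E'$ to two of them.*

Choose a window that contains $t$, taking the window of $\ell$ if $(\ell,t)\in E$. After a cyclic shift of the indices, this window is $W_1=\{t_1,\dots,t_q\}$. *Mark* the clients

$$t_{q+1},\ t_{2q+1},\ \dots,\ t_{(\tau-1)q+1}.$$

Since $(\tau-1)q<p$, these are $\tau-1$ distinct clients outside $W_1$. Let $D$ consist of $t$ and the marked clients.

Going round the cycle, each marked client is at least $q$ steps from the next one. (The passage from the last back to the first crosses the whole of $W_1$.) Hence no window contains two marked clients, and so no facility is joined to two of them. A facility joined to $t$ by $E'$ must be $\ell$. Its window is then $W_1$, which contains no marked client. Thus $D$ is as required.

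*Step 2: the certificate.*

Set $u_j=1$ for $j\in T\setminus D$, and set $w_{ij}=1$ for $(i,j)\in E'$ with $j\in D$. Set all other entries to zero. An allowed pair with $a_{ij}\neq0$ lies in $E'$, so it has $u_j=1$ or $w_{ij}=1$. This gives (6). Only facilities in $S$ have a non-zero entry $w_{ij}$, and by Step 1 each has at most one. This gives (7). Finally, $\sum_j u_j=p-\tau$, which gives (8). □

### 3.3 The algorithm

We can now prove Theorem 6 of [10].

**Theorem 2** *The family $\mathcal F$ consists of valid inequalities for $P(m,n)$ and contains every replicated circulant inequality. Its separation problem can be solved in strongly polynomial time.*

**Proof.** The first sentence follows from Lemmas 1 and 2. Let $(x^*,y^*)$ be given. For each $t\in J$, maximise the violation

$$\sum_{i,j}a_{ij}x^*_{ij}-\sum_i b_iy^*_i-\gamma$$

over $a\in[0,1]^{I\times J}$, $b\in[0,1]^I$, $\gamma\ge0$, and one $(t,\ell)$-certificate $(u^\ell,w^\ell)$ for each $\ell\in I$.

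Conditions (6)–(8) are jointly linear in these unknowns, so this is an LP. The zero vector is feasible and the objective is bounded above, so an optimal solution exists. By the definition of $\mathcal F_t$, the optimal value is positive exactly when some member of $\mathcal F_t$ is violated. In that case an optimal solution supplies such a member.

Each of the $n$ LPs has $\mathcal O(m^2n)$ variables and constraints, and its constraint matrix has entries in $\{0,1,-1\}$. The point $(x^*,y^*)$ occurs only in the objective. By Theorem 1, all $n$ LPs can be solved in strongly polynomial time. □

## 4 An Extension to Circular Arcs

Step 2 above makes no use of the circulant structure. We can therefore drop the requirement that all windows have the same length.

Arrange a non-empty set $T$ of $p$ clients on a cycle, and let $S\subseteq I$. Give each $i\in S$ an *arc* $A_i$, meaning a non-empty set of cyclically consecutive clients of $T$. Suppose that these arcs cover $T$, and let $\tau$ now be the least number of them that do so. With $E=\{(i,j): i\in S,\ j\in A_i\}$, inequality (4) is one of the covering-number inequalities of Cho *et al.* [5].

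**Proposition 1** *Every inequality (4) that arises from arcs in this way belongs to $\mathcal F_t$ for every $t\in T$.*

**Proof.** Fix $t\in T$ and $\ell\in I$. It suffices to find a set $D$ as in Step 1 of the proof of Lemma 2. Among the given arcs, choose an inclusion-maximal one, $A$, that contains $t$ and that also contains $A_\ell$ if $(\ell,t)\in E$. The clients of $T\setminus A$ form a path, possibly empty. Every arc that meets this path does so in an interval, since otherwise it would properly contain $A$.

Now apply the classical greedy rule for intervals. Mark the first uncovered client on the path, select an arc through it that reaches furthest along the path, and repeat until the path is covered. By construction, no arc contains two marked clients. The selected arcs and $A$ together cover $T$, so at least $\tau-1$ clients are marked.

Let $D$ consist of $t$ and $\tau-1$ marked clients. A facility joined to $t$ by an allowed pair of $E$ must be $\ell$, and then $A_\ell\subseteq A$ contains no marked client. Thus $D$ is as required. □

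## 5 Conclusion

The proof of Theorem 2 dispenses with three ingredients of the proof in [10]:

1. **Balas's theorem.** The family is defined by its certificates, so the separation LP is simply the definition. Validity is the one computation in Lemma 1, and no duality theorem is needed.
2. **The strengthened circulant inequalities.** Neither their conditional validity (Proposition 7 of [10]) nor the dominance result from [11] is used.
3. **The two separate derivations** in Proposition 8 of [10]. Placing $t$ in $D$ yields one 0–1 certificate that works whichever facility serves $t$.

The members of $\mathcal F$ are disjunctive cuts for the disjunctions used in [10], so we do not claim a stronger relaxation. As in that paper, the violated inequality that is returned need not itself be a replicated circulant inequality, and the LPs are large. We also leave open the question, raised in [10], of whether a separation algorithm of this kind can avoid linear programming altogether.

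## References

[1] E. Balas (1979) Disjunctive programming. *Ann. Discr. Math.*, 5, 3–51.

[2] M. Balinski (1965) Integer programming: methods, uses, computation. *Mgmt. Sci.*, 12, 253–313.

[3] O. Bilde & J. Krarup (1977) Sharp lower bounds and efficient algorithms for the simple plant location problem. *Ann. Discr. Math.*, 1, 79–97.

[4] A. Caprara & M. Fischetti (1996) $\{0,\frac12\}$-Chvátal–Gomory cuts. *Math. Program.*, 74, 221–235.

[5] D.C. Cho, E.L. Johnson, M.W. Padberg & M.R. Rao (1983) On the uncapacitated plant location problem I: valid inequalities and facets. *Math. Oper. Res.*, 8, 579–589.

[6] D.C. Cho, M.W. Padberg & M.R. Rao (1983) On the uncapacitated plant location problem II: facets and lifting theorems. *Math. Oper. Res.*, 8, 590–612.

[7] G. Cornuéjols, M.L. Fisher & G.L. Nemhauser (1977) On the uncapacitated location problem. *Ann. Discr. Math.*, 1, 163–177.

[8] D. Erlenkotter (1978) A dual-based procedure for uncapacitated facility location. *Oper. Res.*, 26, 992–1009.

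[9] L. Galli & A.N. Letchford (2021) A separation algorithm for the simple plant location problem. *Oper. Res. Lett.*, 49, 610–615.

[10] L. Galli, A.N. Letchford & S.J. Miller (2015) New separation algorithms for the simple plant location problem. Draft of 24 August 2015.

[11] L. Galli, A.N. Letchford & S.J. Miller (2018) New valid inequalities and facets for the simple plant location problem. *Eur. J. Oper. Res.*, 269, 824–833. (Working paper version, 2015.)

[12] A.N. Letchford (2001) On disjunctive cuts for combinatorial optimization. *J. Comb. Optim.*, 5, 299–315.

[13] É. Tardos (1986) A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.*, 34, 250–256.
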